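# HOW MANY OBSERVATIONS IDENTIFY A TIME-VARYING NETWORK? AN EXACT THRESHOLD FOR SPLINES WITH EQUALLY SPACED KNOTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a spline model for a time-varying partial correlation network, the regressions of all nodes share one symmetric matrix of coefficient functions. We ask how many observations are needed for their joint least squares fit to be unique. We answer this for every graph, assuming equally spaced knots, splines of degree at least one, given variance functions, data with a density, and observation times that are random or are repeated across knot intervals. Apart from end effects, a long series with equally many times in each knot interval is identified exactly when the edges can be divided among the times of one interval so that each time would identify its share in a static model. With one observation per time, the threshold is an edge density that can be computed in polynomial time. For a large complete graph it is about half the threshold of a piecewise constant model. We also determine which edges are lost below the threshold, obtain a local phase transition for locally sparse networks under growth conditions, and give a sufficient condition for the existence of the maximum likelihood estimator.

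*Key words and phrases:* B-spline; Dynamic network; Identifiability; Matroid partition; Sample size threshold.

## 1. Introduction

In brain imaging, genomics and the social sciences, networks with many nodes are often followed over time on few subjects. Smoothing is then essential, since the data at a single time point do not determine the network. Xue, Shu and Qu (2020) expand each partial correlation in B-splines, and fit the regressions of all nodes jointly, as Peng et al. (2009) do for static networks. Their fMRI application has 116 brain regions and only 78 subjects.

Their adaptive penalty requires a preliminary estimator, and their theory uses an oracle least squares estimator. It is therefore natural to ask when the least squares fit is unique. We say that the network is *identified* by the sample in that case. For a single spline, the answer is the theorem of Schoenberg and Whitney (1953), which requires roughly one observation per knot. For a network, each edge function enters two regressions, and the same data serve as covariates in all of them.

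The static problem has been studied extensively. Buhl (1993), Uhler (2012), Gross and Sullivant (2018), Blekherman and Sinn (2019) and Bernstein et al. (2024) investigate the number of observations needed by the Gaussian likelihood. Forbes and Lauritzen (2015) consider score matching, and Roycraft and Rajaratnam (2023) consider pseudo-likelihoods. The linear problem underlying this work belongs to rigidity theory, and counting parameters and equations does not solve it. For example, an unrestricted precision matrix has $p(p+1)/2$ parameters and each observation supplies $p$ equations, yet $p$ observations are needed. See Bernstein (2026) for a recent survey. Work on time-varying graphs, such as Zhou et al. (2010), Kolar and Xing (2012) and Yang and Peng (2018), concerns penalized estimation rather than exact thresholds. The best sufficient condition that we can extract from the existing theory is to place the static number of observations in every knot interval.

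We show that for equally spaced knots and degree at least one, counting gives the exact number of time points needed per knot interval, for every graph. Each time point contributes its full static rank, and the only obstruction in a long series is a subgraph with too many edges. With one observation per time, the threshold is thus purely combinatorial. For the complete graph it is $\lceil (p-1)/2\rceil$ observations per interval, compared with about $p-\sqrt{2p}$ from the static theory. These statements hold away from the two ends of the series, and on the whole series if the two end intervals are sampled more heavily.

The main step is to show that, on the edges used by a compactly supported unidentified direction, the equations from different times are linearly independent. We prove this by differentiating the equations twice with respect to the data. Differentiating once at a generic point is a standard device in rigidity theory (Connelly 2005). Matroid unions also appear there, in models where each edge has its own generic coordinates (Whiteley 1988). In our problem the coordinates belong to the nodes, so that argument is not available.

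The paper is organized as follows. Section 2 formulates the problem, and Section 3 defines the threshold and shows how to compute it. Section 4 states the main results. Section 5 applies them to the design of the fMRI study, and Section 6 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Time-varying networks

Let $\mathbf y(t)=(y_1(t),\ldots,y_p(t))'$ have concentration matrix $(\sigma^{ij}(t))$, and approximate its partial correlations by splines $g^{ij}(t)$ of degree $q$ with equally spaced simple knots. We rescale time so that the domain is $[0,M]$ and the knot intervals are $I_h=(h,h+1)$, $h=0,\ldots,M-1$. Let $B_k$ be the B-spline supported on $[k,k+q+1]$. The B-splines that are nonzero on $I_h$ are $B_{h-q},\ldots,B_h$. They are linearly independent there, and
$$
B_{h-q}(h+x)=\frac{(1-x)^q}{q!},\qquad B_h(h+x)=\frac{x^q}{q!},\qquad 0<x<1. \tag{2.1}
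$$

Suppose that $I_h$ contains $\kappa_h$ distinct observation times $t_{hu}=h+x_{hu}$, $u=1,\ldots,\kappa_h$, and that $s$ vectors are observed at each time. Thus $s=1$ if every subject has its own times, and $s=n$ if $n$ subjects share their times. Let $Y_{hu}$ be the $p\times s$ matrix of observations at $t_{hu}$, with row $j$ multiplied by $\sqrt{\sigma^{jj}(t_{hu})}$. Let $G(t)=(g^{ij}(t))$ be symmetric with zero diagonal. The unpenalized loss of Xue, Shu and Qu (2020) has the form
$$
\sum_{h,u}\sum_{i=1}^p\sum_{k=1}^s w_{huik}\,\{Y_{hu}-G(t_{hu})Y_{hu}\}_{ik}^2,\qquad w_{huik}>0. \tag{2.2}
$$

For a set $H$ of edges, let $\mathbb S^H$ be the space of symmetric matrices whose entries vanish outside $H$. We allow loops, which represent diagonal entries and are needed only for the likelihood. The model with a nonempty edge set $E$ consists of the splines with values in $\mathbb S^E$. A *locally sparse* model, such as the one used by the oracle estimator, has an edge set $E_h$ for each interval and requires $G(t)\in\mathbb S^{E_h}$ on $I_h$.

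Call a symmetric matrix-valued spline $K$ *null* if
$$
K(t_{hu})Y_{hu}=0\quad\text{for all }h,u. \tag{2.3}
$$
The minimizers of (2.2) over a model form a translate of its space of null splines. The network is therefore identified if and only if this space is zero.

Let $\mathcal N(E)$ be the space of null splines with values in $\mathbb S^E$. To separate out end effects, let $\mathcal N_0(E)$ consist of those that use only $B_0,\ldots,B_{M-q-1}$, the B-splines supported within $[0,M]$. At most $2q$ B-splines are omitted, so
$$
\dim\mathcal N_0(E)\le\dim\mathcal N(E)\le\dim\mathcal N_0(E)+2q|E|. \tag{2.4}
$$

## 3. Computing the threshold

Define the static rank of an edge set, and the corresponding density, by
$$
r_s(H)=\max_{Y\in\mathbb R^{p\times s}}\dim\{AY:A\in\mathbb S^H\},\qquad
\gamma_s(E)=\max_{\emptyset\ne H\subset E}\frac{|H|}{r_s(H)}. \tag{3.1}
$$
The first maximum is attained for almost every $Y$. A static network with edge set $H$ is identified by $s$ generic observations exactly when $r_s(H)=|H|$.

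The function $r_s$ is the rank function of a matroid. Edmonds (1965) proved that the ground set of a matroid with rank function $r$ can be partitioned into $\kappa$ independent sets if and only if $|H|\le\kappa r(H)$ for all subsets $H$. His algorithm decides this with polynomially many independence tests. Hence an integer $\kappa$ satisfies $\kappa\ge\gamma_s(E)$ exactly when $E$ can be divided into $\kappa$ parts, each of which is statically identified by $s$ observations.

### 3.1 One observation per time

Let $v(H)$ be the number of nodes met by $H$, and let $b(H)$ be the number of bipartite components of the graph on these nodes. A loop counts as an odd cycle. Then
$$
r_1(H)=v(H)-b(H). \tag{3.2}
$$
Indeed, if $y$ has no zero entry, the map $A\mapsto Ay$ is the unsigned incidence matrix of $H$ up to row and column scaling. Its left null vectors satisfy $c_i+c_j=0$ on every edge, which leaves one dimension for each bipartite component.

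Thus $\lceil\gamma_1(E)\rceil$ is the least number of parts into which $E$ can be divided so that every component of every part is a tree or has a single cycle, of odd length. It can be computed in polynomial time. It equals one for a forest and is at most three for a simple planar graph.

### 3.2 The complete graph

For real $\kappa>0$, put
$$
d(H)=|H|-\kappa r_s(H),\qquad \delta=\max_{H\subset E}d(H). \tag{3.3}
$$
Since $r_s$ is submodular, the maximizers of $d$ are closed under intersection. Let $H^*$ be the smallest one. The conditions $\delta=0$, $H^*=\emptyset$ and $\kappa\ge\gamma_s(E)$ are equivalent.

The set $H^*$ is invariant under the automorphisms of $E$. For the complete loopless graph it is therefore empty or all of $E$, which gives $\gamma_s(E)=|E|/r_s(E)$.

Drton et al. (2007, Theorem 2) show that, for $s\le p$, the matrices $D+YY'$ with $D$ positive diagonal and $Y\in\mathbb R^{p\times s}$ form a set of dimension $\min\{p(s+1)-\binom s2,\binom{p+1}2\}$. Up to a constant factor, the map $A\mapsto AY$ is adjoint to the differential of the off-diagonal part of $YY'$. For the complete loopless graph we obtain
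$$
r_s(E)=\min\Big\{sp-\binom s2,\binom p2\Big\}\quad(s\le p),\qquad \gamma_1(E)=\frac{p-1}2\quad(p\ge3). \tag{3.4}
$$

## 4. Identifiability theory

We use the following conditions.

**C1:** The knots are equally spaced, the degree satisfies $q\ge1$, and no observation time is a knot.

**C2:** The functions $\sigma^{jj}$ are positive and nonrandom. Given the times, all observed vectors together have a joint Lebesgue density.

**C3:** Either (a) $x_{hu}=x_u$ for a fixed sequence of distinct numbers $x_1,x_2,\ldots$ in $(0,1)$, or (b) the $x_{hu}$ have a joint Lebesgue density.

For linear splines the equal spacing in C1 is no restriction, since a piecewise linear change of time produces it. Condition C3 then refers to the new time scale. Condition C2 permits non-Gaussian data and correlation over time, and it does not require the spline model to be correct. Condition C3(a) covers equally spaced scans with a whole number of scans per interval. Condition C3(b) covers independent random times, conditionally on the intervals in which they fall.

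The first theorem describes the null splines on both sides of the threshold.

**Theorem 1.** *Assume C1–C3, $M>q$, and $\kappa_h=\kappa$ for all $h$. Let $\delta$ and $H^*$ be as in Section 3.2. For every edge set $E$, the following hold almost surely.*

*(a) $\mathcal N_0(E)=\mathcal N_0(H^*)$. In particular, $\mathcal N_0(E)=\{0\}$ if $\kappa\ge\gamma_s(E)$.*

*(b) $|\dim\mathcal N_0(E)-\delta M|\le q|H^*|$.*

*(c) If $M>2q|E|$, each edge of $H^*$ has a nonzero entry in some member of $\mathcal N_0(E)$.*

By (2.4), the rank deficiency of the design matrix stays bounded as $M$ grows if $\kappa\ge\gamma_s(E)$. Otherwise it grows at the rate $\delta$ per knot. The bounded deficiency can be removed by additional sampling at the ends.

**Theorem 2.** *Assume C1–C3, and write $\gamma=\gamma_s(E)$.*

*(a) If $\kappa_h\ge\gamma$ for $1\le h\le M-2$, and $\kappa_0,\kappa_{M-1}\ge(q+2)\gamma$, then $\mathcal N(E)=\{0\}$ almost surely.*

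*(b) If $\kappa_h<\gamma$ for $1\le h\le M-2$, and $M>q|E|+2$, then $\mathcal N(E)\neq\{0\}$, however many observations lie in the two end intervals.*

The proof allows the two end intervals to have any lengths and to contain any distinct times.

To compare Theorem 2 with the static theory, let $\ell(E)$ be the least $s$ for which $r_s(E)=|E|$. On the first interval of its support, a nonzero member of $\mathcal N_0(E)$ is a positive function times a constant matrix. Hence $\ell(E)$ observations per interval exclude such a spline. For $q=0$ that many are also necessary, since the intervals decouple.

Theorem 2 replaces $\ell(E)$ by the exact value $\lceil\gamma_1(E)\rceil$ when $q\ge1$ and $s=1$. This value is never larger, because $r_s\le sr_1$. For the complete graph, (3.4) gives $\ell(E)=p-\sqrt{2p}+O(1)$, so the requirement is asymptotically halved.

For locally sparse models, one would like identification at a given time to depend only on the edges that are present nearby. A small surplus of observations ensures this.

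**Theorem 3.** *Assume C1–C3, and write $\gamma=\gamma_s(E)$. Let $a$ and $L$ be positive integers, with $a$ a multiple of $q+1$ under C3(a), such that*
$$
aL\ge(q+1)(\gamma+1)\log\{2(q+1)|E|\}. \tag{4.1}
$$
*Suppose that each of $I_{h-L},\ldots,I_{h+L}$ contains at least $\lceil\gamma\rceil+a$ observation times. Then, almost surely, every null spline whose values on these intervals lie in $\mathbb S^E$ vanishes on $I_h$.*

The next result returns to the original time scale $[0,1]$, divided into $M$ equal intervals. It concerns independent observation times, as assumed in the asymptotic theory of Xue, Shu and Qu (2020).

**Corollary 1.** *Assume C1, C2 and $s=1$, and let the $N$ observation times be independent with density $f$. Fix $q$, $\epsilon\in(0,1)$, a compact interval $U$ of positive length, and an open interval $U'$ with $U\subset U'\subset(0,1)$. Let $N$, $M$, $p\ge2$, the edge set $E$ and the locally sparse model $(E_h)$ vary along a sequence, and write $\gamma=\gamma_1(E)$.*

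*(a) Suppose that $E_h\subset E$ for all knot intervals in $U'$, and that $Nf\ge(1+\epsilon)M\gamma$ on $U'$. If $\gamma/\log M\to\infty$ and $M/\log p\to\infty$, then with probability tending to one all minimizers of (2.2) agree on $U$.*

*(b) Suppose that $E\subset E_h$ for all knot intervals in $U$, and that $Nf\le(1-\epsilon)M\gamma$ on $U$. If $M\to\infty$, then with probability tending to one there are minimizers of (2.2) that differ on $U$.*

Under these growth conditions, a stretch of time with graph $E$ thus becomes identified when the expected number of observations per knot interval crosses $\gamma_1(E)$. The graphs at other times play no role.

Finally, one may model the concentration matrix itself by a spline.

**Corollary 2.** *Let $E$ contain all loops, let $Y_{hu}$ be the unscaled data, and assume the conditions of Theorem 2(a). Consider the splines $\Omega$ with values in $\mathbb S^E$ that are positive definite at the observation times. Almost surely, the Gaussian log-likelihood*
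$$
\frac12\sum_{h,u}\big[s\log\det\Omega(t_{hu})-\operatorname{tr}\{Y_{hu}'\Omega(t_{hu})Y_{hu}\}\big]
$$
*has a unique maximizer among them. For $s=1$ the threshold is $\gamma_1(E)=1+\max_V e(V)/|V|$, where $e(V)$ counts the edges other than loops within a nonempty node set $V$.*

For an unrestricted concentration matrix, $\lceil(p+1)/2\rceil$ observations at distinct times in each inner interval therefore suffice. A piecewise constant model needs $p$.

## 5. Application

The fMRI study in Xue, Shu and Qu (2020) has $p=116$, and hence 6670 possible edges. Table 1 gives the sample sizes that follow from Theorem 2 and (3.4). They concern the design of the study, and involve no analysis of its data.

**Table 1.** Smallest designs that identify the complete network on 116 nodes, for a long series with sufficiently sampled end intervals.

| Model | Times per interval | Observations per time | Observations per interval |
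|---|---|---|---|
| Piecewise constant | any | – | 102 |
| Spline, $q\ge1$ | 1 | 102 | 102 |
| Spline, $q\ge1$ | 2 | 34 | 68 |
| Spline, $q\ge1$ | 3 | 21 | 63 |
| Spline, $q\ge1$ | 58 | 1 | 58 |

For instance, $r_{33}(E)=3300$ and $r_{34}(E)=3383$, while two times per interval require a rank of at least 3335. Most of the gain comes from the second time point. Separate regressions for each node, which ignore symmetry, would need at least 115 observations per interval.

The study has 74 equally spaced scans. Take linear splines with knots midway between scans, six scans in each end interval, and two in each of the other 31 intervals. Since $3\gamma_{34}(E)<6$, Theorem 2 shows under C2 that 34 subjects identify all $34\times6670$ spline coefficients. The static argument requires 51 subjects for the same design.

## 6. Discussion

Continuity in time changes the sample size problem for graphical models. A piecewise constant network inherits the rigidity problem of the static case. Under C1–C3, the threshold of a spline network depends only on the ranks of single time points, and for subject-specific times it is an elementary graph parameter.

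The results have several limits. They treat the variance functions in (2.2) as given, and they concern uniqueness rather than the conditioning of the design matrix. Corollary 2 is only a sufficient condition. The proof of Theorem 1 uses translation invariance, so it does not cover arbitrary unequal knots when $q\ge2$. For the same reason, it does not settle designs whose counts $\kappa_h$ fall on both sides of $\gamma_s(E)$. A criterion for all such designs would be a full analogue of the Schoenberg–Whitney theorem for networks.

## Supplementary Materials

### S1. Notation and lemmas

For Lemmas 1 and 2, extend the design to all $h\in\mathbb Z$, with $\kappa$ times in each interval. Regard the entries of the $Y_{hu}$ as independent indeterminates, and under C3(b) do the same for the $x_{hu}$. Let $\mathbb F$ be the field of real rational functions in these indeterminates.

Until Lemma 4, matrices and spline coefficients have entries in $\mathbb F$, and $B_k(t_{hu})$ is computed from the polynomial piece on $I_h$. The rank over $\mathbb F$ of a finite matrix of polynomials equals its rank at almost every real point. By C2 and C3, statements about dimensions over $\mathbb F$ therefore hold almost surely for the data.

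A *finite null spline* is a finite sum $K=\sum_kK_kB_k$ that satisfies (2.3) for all $h\in\mathbb Z$. Its *edge support* is the set of edges $e$ for which some entry $K_k^e$ is nonzero. Let $\tau$ be the automorphism of $\mathbb F$ that raises the index $h$ of every indeterminate by one. By C1 and C3, $\sum_k\tau(K_k)B_{k+1}$ is a finite null spline with the same edge support. Iterating this operation or its inverse gives the *shifts* of $K$.

Let $D_i$ be the diagonal matrix with a single one, in position $i$, and put $T_iA=D_iA+AD_i$. The operator $T_i$ multiplies each entry of $A$ by the number of ends of the corresponding edge at node $i$. Given elements $\phi_{hu}\in\mathbb F$ that depend only on the times, let $\partial_i$ be the $\mathbb R$-linear derivation of $\mathbb F$ determined by
$$
\partial_ix_{hu}=0,\qquad \partial_iY_{hu}=\phi_{hu}D_iY_{hu}.
$$
It acts on matrices entry by entry.

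**Lemma 1.** *(a) If $A\in\mathbb S^H$ and $AY_{hu}=0$, then $(\partial_i+\phi_{hu}T_i)A$ has the same two properties.*

*(b) If the nonzero entries of $A$ are exactly those in $H$, then the matrices $T_iT_jA$, $1\le i,j\le p$, span $\mathbb S^H$.*

*Proof.* Differentiating $AY_{hu}=0$ gives $(\partial_iA+\phi_{hu}AD_i)Y_{hu}=0$. Adding $\phi_{hu}D_iAY_{hu}=0$ proves (a), since both operators preserve zero entries.

For $i\ne j$, the matrix $T_iT_jA$ retains only the entry of $A$ on the edge $ij$. The matrix $T_i^2A-\sum_{j\ne i}T_iT_jA$ retains only the entry on the loop at $i$, multiplied by four. This proves (b). $\square$

A *relation on $H$* is a family of linear functionals $Z_{hu}(A)=\sum_{e\in H}Z_{hu}^eA^e$ on $\mathbb S^H$, all but finitely many zero, such that
$$
Z_{hu}(A)=0\quad\text{whenever }A\in\mathbb S^H\text{ and }AY_{hu}=0, \tag{S.1}
$$
$$
\sum_{h,u}B_k(t_{hu})Z_{hu}=0\quad\text{for every }k\in\mathbb Z. \tag{S.2}
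$$
A nonzero relation is a linear dependence between the equations (2.3) at different times. The next lemma is the main step.

**Lemma 2.** *If $H$ is the edge support of a finite null spline $K$, then every relation on $H$ is zero.*

*Proof.* Suppose that $Z$ is a nonzero relation. We first align $K$ with $Z$. Let $H_1\subset H$ be the set of edges $e$ for which some $Z_{lu}^e$ is nonzero. Let $k$ be the largest index such that $K_k^e\ne0$ for some $e\in H_1$, and put
$$
H_2=\{e\in H_1:K_k^e\ne0\}.
$$
Let $h$ be the largest index such that $Z_{hu}^e\ne0$ for some $u$ and some $e\in H_2$. Shifting $K$ changes $k$ but not $H_2$, so we may assume that $k=h-q$.

Let $A\in\mathbb S^{H_2}$ agree with $K_k$ on $H_2$, and set
$$
b_u=B_{h-q}(t_{hu}),\qquad \phi_u=\frac{B_h(t_{hu})}{b_u}=\Big(\frac{x_{hu}}{1-x_{hu}}\Big)^q .
$$
By the choice of $k$, the matrices $K(t_{hu})$ and $b_uA$ agree on $H_1$. The $b_u$ are nonzero. The $\phi_u$ are nonzero and, because $q\ge1$, distinct. Define the derivations $\partial_i$ using $\phi_{hu}=\phi_u$, and $\phi_{lu}=0$ for $l\ne h$.

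Fix nodes $i$ and $j$. Two applications of Lemma 1(a), followed by (S.1), give
$$
Z_{lu}\big\{(\partial_i+\phi_{lu}T_i)(\partial_j+\phi_{lu}T_j)K(t_{lu})\big\}=0\quad\text{for all }l,u. \tag{S.3}
$$
The operators act entry by entry, and $Z_{hu}$ involves only entries in $H_1$. For $l=h$ we may therefore replace $K(t_{hu})$ by $b_uA$, which yields
$$
b_uZ_{hu}(A_0+\phi_uA_1+\phi_u^2A_2)=0, \tag{S.4}
$$
where
$$
A_0=\partial_i\partial_jA,\qquad A_1=T_i\partial_jA+T_j\partial_iA,\qquad A_2=T_iT_jA.
$$
These three matrices lie in $\mathbb S^{H_2}$.

Let $\mu_m$ be the restriction of $\sum_ub_u\phi_u^mZ_{hu}$ to $\mathbb S^{H_2}$. It does not depend on $i$ or $j$. Multiplying (S.4) by $\phi_u^m$ and summing over $u$ gives
$$
\mu_m(A_0)+\mu_{m+1}(A_1)+\mu_{m+2}(A_2)=0,\qquad m\ge0. \tag{S.5}
$$

We claim that
$$
\mu_0(A_0)=0\qquad\text{and}\qquad\mu_1=0. \tag{S.6}
$$
For the first assertion, note that $\partial_i\partial_jK(t_{lu})=\sum_{k'}B_{k'}(t_{lu})\,\partial_i\partial_jK_{k'}$. Hence (S.2) gives $\sum_{l,u}Z_{lu}\{\partial_i\partial_jK(t_{lu})\}=0$. The terms with $l\ne h$ vanish by (S.3), and the terms with $l=h$ sum to $\mu_0(A_0)$.

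For the second assertion, take (S.2) for the B-spline $B_h$ and restrict it to $\mathbb S^{H_2}$. The terms from intervals before $I_h$ vanish because $B_h$ is zero there. Those from intervals after $I_h$ vanish by the choice of $h$. The remaining terms sum to $\mu_1$, since $b_u\phi_u=B_h(t_{hu})$.

As $i$ and $j$ vary, the matrices $A_2$ span $\mathbb S^{H_2}$ by Lemma 1(b). Thus (S.6) and (S.5) with $m=0$ give $\mu_2=0$. Induction in (S.5) then gives $\mu_m=0$ for every $m\ge1$. The matrix $(b_u\phi_u^m)_{1\le m,u\le\kappa}$ is invertible, so every $Z_{hu}$ vanishes on $\mathbb S^{H_2}$. This contradicts the choice of $h$. $\square$

The same calculation handles a single interval. Its use here is in the spirit of the theorem of Grauert and Mülich (1975), which bounds the gaps in the splitting type of a vector bundle on a general line.

**Lemma 3.** *Let $t_1,\ldots,t_\kappa$ be distinct real numbers, and let $Y_1,\ldots,Y_\kappa$ be $p\times s$ matrices of independent indeterminates. If a nonzero polynomial $P$ of degree at most $q$, with coefficients in $\mathbb S^E$, satisfies $P(t_u)Y_u=0$ for all $u$, then $\kappa<(q+2)\gamma_s(E)$.*

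*Proof.* Let $H$ be the edge support of $P$. Choose a real number $t_0$, different from the $t_u$, such that $P^e(t_0)\ne0$ for all $e\in H$. Put $\phi_u=1/(t_u-t_0)$ and $Q(z)=z^qP(t_0+1/z)$. Then $Q$ has degree $q$ and leading coefficient $P(t_0)$.

On polynomials $R$ with coefficients in $\mathbb S^H$, consider the map
$$
\Phi(R)=\big(R(\phi_u)Y_u\big)_{u=1}^{\kappa}.
$$
Its image has dimension $\kappa r_s(H)$, by Lagrange interpolation. Its kernel contains $Q$ and is closed under multiplication by $z$.

Define $\partial_i$ using these $\phi_u$. By Lemma 1(a), the kernel also contains the polynomials $(\partial_i+zT_i)(\partial_j+zT_j)Q$. They have degree at most $q+2$, and their coefficients of $z^{q+2}$ span $\mathbb S^H$ by Lemma 1(b). Every polynomial can therefore be reduced, modulo the kernel, to one of degree at most $q+1$. Since $Q$ is a nonzero member of the kernel of this degree, $\kappa r_s(H)<(q+2)|H|$. $\square$

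The last lemma is over the real numbers. It uses the standard degeneration of a subspace to its initial coordinate subspace.

**Lemma 4.** *For every linear subspace $W\subset\mathbb S^E$ and almost every $Y\in\mathbb R^{p\times s}$,*
$$
\dim\{AY:A\in W\}\ge\dim W/\gamma_s(E).
$$

*Proof.* Give the edge $ij$ the weight $2^i+2^j$. Distinct edges, including loops, have distinct weights. By elimination, $W$ has a basis $A_1,\ldots,A_w$ whose nonzero entries of least weight lie on distinct edges $e_1,\ldots,e_w$. Let $H$ be the set of these edges.

Put $D=\operatorname{diag}(\eta^{2^1},\ldots,\eta^{2^p})$. As $\eta\to0$, suitable multiples of the matrices $DA_kD$ converge to the coordinate basis of $\mathbb S^H$. Choose $Y_0$ attaining $r_s(H)$. For small $\eta>0$, the matrices $DA_kDY_0$ span a space of dimension at least $r_s(H)\ge w/\gamma_s(E)$. Since $D$ is invertible, the inequality holds at $Y=DY_0$. It is expressed by the nonvanishing of a minor, and so it holds almost everywhere. $\square$

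### S2. Proofs of the main results

**Proof of Theorem 1.** Work over $\mathbb F$, and write $\mathcal N_0^M$ to display the dependence on $M$. Counting unknowns and equations gives, for every $H\subset E$,
$$
\dim\mathcal N_0^M(H)\ge(M-q)|H|-M\kappa r_s(H)=Md(H)-q|H|. \tag{S.7}
$$

Let $H^\circ$ be the union of the edge supports of all finite null splines with coefficients in $\mathbb S^E$. By adding shifts that lie far apart, we obtain one finite null spline $K$ with edge support $H^\circ$. Each member of $\mathcal N_0^M(E)$, extended by zero, is a finite null spline. Hence $\mathcal N_0^M(E)=\mathcal N_0^M(H^\circ)$.

The space of all splines on $[0,M]$ with coefficients in $\mathbb S^{H^\circ}$ has dimension $(M+q)|H^\circ|$. The left sides of (2.3) map it to
$$
\bigoplus_{h=0}^{M-1}\bigoplus_{u=1}^{\kappa}\{AY_{hu}:A\in\mathbb S^{H^\circ}\},
$$
which has dimension $M\kappa r_s(H^\circ)$. This map is onto. Otherwise there would be functionals $z_{hu}$ on the summands, not all zero, whose sum annihilates the image. Then $Z_{hu}(A)=z_{hu}(AY_{hu})$ would be a nonzero relation on $H^\circ$, contrary to Lemma 2. The kernel of the map contains $\mathcal N_0^M(E)$, so
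$$
\dim\mathcal N_0^M(E)\le Md(H^\circ)+q|H^\circ|. \tag{S.8}
$$
The set $H^\circ$ does not depend on $M$. Letting $M\to\infty$ in (S.7) and (S.8) shows that $d(H^\circ)=\delta$, and therefore $H^*\subset H^\circ$.

Suppose that $e\in H^\circ\setminus H^*$. For a constant $c$, at least $M-c$ shifts of $K$ belong to $\mathcal N_0^M(E)$. Their entries on $e$ are linearly independent splines, because their last nonzero coefficients have different indices. All members of $\mathcal N_0^M(H^*)$ vanish on $e$. By (S.7),
$$
\dim\mathcal N_0^M(E)\ge\delta M-q|H^*|+M-c,
$$
which contradicts (S.8) for large $M$. Thus $H^\circ=H^*$, and (a) and (b) hold over $\mathbb F$. Both are statements about dimensions, since $\mathcal N_0(H^*)\subset\mathcal N_0(E)$ always holds. They therefore hold almost surely.

For (c), let $e\in H^*$. Every maximizer of $d$ contains $e$, so $d(H)\le\delta-1$ for all $H\subset E\setminus\{e\}$. If $M>2q|E|$, then (b) gives
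$$
\dim\mathcal N_0(E\setminus\{e\})\le(\delta-1)M+q|E|<\delta M-q|E|\le\dim\mathcal N_0(E).\qquad\square
$$

We will use the following consequence.

**(V)** Suppose that each interval strictly between $I_l$ and $I_{l'}$ contains at least $\gamma_s(E)$ observation times. Then, almost surely, a spline with values in $\mathbb S^E$ vanishes between $I_l$ and $I_{l'}$ if it vanishes on these two intervals and satisfies (2.3) at the first $\lceil\gamma_s(E)\rceil$ times of each interval between them.

Indeed, the coefficients of all B-splines that meet $I_l$ or $I_{l'}$ are zero. Between these intervals, the spline is thus a combination of B-splines supported there. If there are any such B-splines, Theorem 1(a) applies.

**Proof of Theorem 2.** Under the conditions of (a), Lemma 3 shows, conditionally on the times, that almost surely every member of $\mathcal N(E)$ vanishes on $I_0$ and $I_{M-1}$. It then vanishes everywhere by (V).

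For (b), choose $H$ attaining $\gamma$ in (3.1). For every inner interval, $\kappa_hr_s(H)\le|H|-1$. The splines with coefficients in $\mathbb S^H$ that use only $B_1,\ldots,B_{M-q-2}$ vanish on both end intervals. They form a space of dimension $(M-2-q)|H|$, on which (2.3) imposes at most $(M-2)(|H|-1)$ independent equations. The difference is $M-2-q|H|>0$. $\square$

**Proof of Theorem 3.** The claim concerns a Lebesgue null set of data, so we may assume that all observations and all random times are independent. Call the first $\lceil\gamma\rceil$ times in each interval *basic*. Divide the next $a$ times into *blocks*, of size $q+1$ under C3(a) and of size one under C3(b). Put $c=\gamma$ under C3(a), and $c=(q+1)\gamma$ under C3(b).

Let $\mathcal Z$ be a space of $\mathbb S^E$-valued splines that does not depend on a given block in $I_l$, and write $\mathcal Z(t)$ for its space of values at $t$. Let $\mathcal Z^+$ be the subspace satisfying the equations of the block. We claim that, almost surely,
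$$
\dim\mathcal Z-\dim\mathcal Z^+\ge c^{-1}\dim(\mathcal Z^+|_{I_l}). \tag{S.9}
$$

Under C3(a), impose the equations at the $q+1$ times in succession. By Lemma 4, the time $t$ lowers the dimension by at least $\dim\mathcal Z^+(t)/\gamma$. The values at $q+1$ times determine a polynomial piece, so these decreases sum to at least the right side of (S.9).

Under C3(b), $\dim\mathcal Z(t)$ takes its maximum over $I_l$ at all but finitely many $t$. Since $q+1$ values determine a piece, this maximum is at least $\dim(\mathcal Z|_{I_l})/(q+1)$. Lemma 4 again gives (S.9).

Let $\mathcal Z_0$ be the space of $\mathbb S^E$-valued splines on $[h-L,h+L+1]$ that satisfy the equations at the basic times. By (V), its members are determined by their restrictions to the two outer intervals. Thus $\dim\mathcal Z_0\le2(q+1)|E|$.

Now use the blocks in pairs, one from $I_{h-j}$ and one from $I_{h+j}$. Take first all pairs with $j=L$, then all with $j=L-1$, and so on down to $j=1$. At step $m$, restrict $\mathcal Z_{m-1}$ to $[h-j,h+j+1]$ and impose the equations of the current pair. Call the resulting space $\mathcal Z_m$. Two applications of (S.9), followed by (V), give
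$$
\dim\mathcal Z_{m-1}-\dim\mathcal Z_m\ \ge\ \frac{\dim(\mathcal Z_m|_{I_{h-j}})+\dim(\mathcal Z_m|_{I_{h+j}})}{c}\ \ge\ \frac{\dim\mathcal Z_m}{c}.
$$

The number of steps is $R=aL/(q+1)$ under C3(a), and $R=aL$ under C3(b). In both cases
$$
R\log(1+1/c)>\frac{R}{c+1}\ge\frac{aL}{(q+1)(\gamma+1)}.
$$
By (4.1), $\dim\mathcal Z_R\le2(q+1)|E|(1+1/c)^{-R}<1$. Every null spline covered by the theorem restricts to a member of $\mathcal Z_R$, and hence vanishes on $I_h$. $\square$

**Proof of Corollary 1.** For (a), the number of times in a knot interval contained in $U'$ is binomial with mean at least $(1+\epsilon)\gamma$. By Chernoff's inequality, all these counts are at least $(1+\epsilon/2)\gamma$ with probability at least $1-M\exp(-c_\epsilon\gamma)$, where $c_\epsilon>0$ depends only on $\epsilon$. This probability tends to one.

Condition on the intervals in which the times fall, so that C3(b) holds, and take $a=\lfloor\epsilon\gamma/2\rfloor-1$. Since $|E|\le p^2$ and $\gamma\to\infty$, condition (4.1) holds for some $L=O(\log p)=o(M)$. Eventually, all intervals within $L$ steps of one that meets $U$ lie in $U'$. Theorem 3 then shows that every null spline of the model vanishes on $U$.

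For (b), let $L$ be the number of knot intervals contained in $U$, so that $L\to\infty$. Let $X$ be the number of observations in these intervals. Its mean and variance are at most $(1-\epsilon)\gamma L$. Since $\gamma\ge1$, Chebyshev's inequality gives $X<\gamma(L-q)$ with probability tending to one.

Choose $H\subset E$ attaining $\gamma$. The B-splines supported on these $L$ intervals, with coefficients in $\mathbb S^H$, span a subspace of the model of dimension $(L-q)|H|>Xr_1(H)$. This subspace contains a nonzero null spline. $\square$

**Proof of Corollary 2.** By Theorem 2(a), we may assume that $\mathcal N(E)=\{0\}$. A spline in the model is then determined by its values at the observation times, so the log-likelihood is strictly concave. Its domain is open and convex and contains the constant identity matrix, and it tends to $-\infty$ at the boundary of this domain. Its superlevel sets are therefore closed and convex.

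If a superlevel set were unbounded, it would contain a ray $\Omega+\lambda K$, $\lambda\ge0$, with $K\ne0$. Every $K(t_{hu})$ would be positive semidefinite. The log-determinants grow at most logarithmically along the ray, so all the nonnegative numbers $\operatorname{tr}\{Y_{hu}'K(t_{hu})Y_{hu}\}$ would be zero. This gives $K\in\mathcal N(E)$, a contradiction. Hence the superlevel sets are compact, and a unique maximizer exists.

For the formula, (3.2) allows us to restrict the maximum in (3.1) to connected $H$. Let $H$ have node set $V$, and put $v=|V|$. If $H$ is not bipartite, its ratio is at most $1+e(V)/v$. If it is bipartite, its ratio is at most $e(V)/(v-1)$, which is again at most $1+e(V)/v$. Conversely, the set of all edges and loops within any $V$ has ratio $1+e(V)/v$. $\square$
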